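\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Op}{{\rm Op}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Det}{{\rm Det}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counterexamples to the Zero Mode Approximation\\
for Noise-Averaged Anosov Maps of the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zirnbauer proposed that a quantized mixing map, averaged over an elliptic
family of Gaussian Hamiltonian perturbations of variance $\hbar^\alpha$,
$0<\alpha<1$, has the generating function and the pair correlation of a
random unitary matrix. For every Weyl-quantized Anosov map of a torus and
every such $\alpha$, the averaged generating function is shown to grow
like the exponential of a power of $1/\hbar$, provided that the
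perturbations are generic and sufficiently numerous. Special Anosov maps
and elliptic families are then constructed for which the averaged pair
correlation also diverges along a sequence $\hbar\to0$, although only one
zero mode survives.
\end{abstract}

\section{Introduction}

Starting from the color-flavor transformation, Zirnbauer \cite{z1,z2} gave
a precise form to the conjecture of Bohigas, Giannoni and Schmit
\cite{bgs}. He replaced the quantization $U$ of a symplectic map $\chi$ by
the ensemble
\[
U_\xi=\exp\Big(\frac i\hbar\sum_{j=1}^r\xi_jX_j\Big)\,U\;,
\]
where the $X_j$ quantize fixed Hamiltonians $H_j$, and the $\xi_j$ are
independent centered Gaussians of variance $\epsilon$. His hypotheses are
that (i) $\chi$ is mixing, (ii) the family is {\it elliptic}, meaning that
the $dH_j$ span the cotangent space at every point, and (iii)
$\epsilon=\hbar^\alpha$ with $0<\alpha<1$. He argued heuristically that
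all zero modes of the associated $\sigma$ model but one then become
massive. Keeping only that one gives the random matrix answer for an
averaged ratio $\hat\Omega$ of spectral determinants and, by
differentiation, for the pair correlation $R_2$.

Individual chaotic maps with exceptional spectra have long been known,
notably the cat maps \cite{hb,keating}. The ensemble was meant to dispose
of them, on the grounds that they have measure zero in parameter space
\cite{z2}. Nonnenmacher and Zirnbauer \cite{nz} found the saddle point
method to be wrong for several ${\rm U}(N)$-invariant averages, but retained
the semiclassical average as a good candidate. Nonnenmacher \cite{non}
related the spectra of noisy quantum and classical propagators, and a
spectral gap is also the criterion for universality in the review
\cite{aghm}. The color-flavor transformation itself needs a correction for
one color \cite{z3}. That issue plays no role here, as I work directly with
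eigenvalues.

There is a reason for caution in the theory of disordered conductors. Some
averages in a good metal are governed by rare realizations of the
disorder, which appear in the $\sigma$ model as instantons \cite{mk}. In a
similar way, bifurcating orbits dominate the moments of spectral
fluctuations when the phase space is mixed \cite{bks}. My first aim is to
prove that such an effect occurs around {\it every} Weyl-quantized Anosov
map of a torus, throughout the range (iii), for generic families with
enough parameters. A fluctuation $\xi$ of order one can undo the dynamics
near a point. It costs $\exp(-C\hbar^{-\alpha})$ in probability, and
multiplies $\hat\Omega$ by almost $\exp(c\hbar^{-1})$.

This mechanism relies on the Gaussian tails and is too weak to affect
$R_2$. My second aim is to show that (i)--(iii) do not imply the prediction
for $R_2$ either, even for Anosov maps and with the tails cut off. The
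examples use specially chosen elliptic families and sequences of $\hbar$.
On the two-torus they exclude every $\alpha>1$, and on the four-torus
they exclude every variance $\epsilon\le1$. Whether $R_2$ is universal for
an Anosov map with a {\it generic} family is not decided here.

\section{Instanton Bound}

I begin with an elementary inequality. Let $U$ be an $N\times N$ unitary
matrix with eigenphases $\theta_\mu$, and fix $0<a<b$. The generating
function of \cite{z1}, taken at $\alpha_\pm=e^{-a/N}$ and
$\beta_\pm=e^{-b/N}$, is
\[
\hat\Omega_U=\int_0^{2\pi}\frac{d\varphi}{2\pi}
\left|\frac{\Det(1-e^{i\varphi-b/N}U)}{\Det(1-e^{i\varphi-a/N}U)}\right|^2
=e^{a-b}\int_0^{2\pi}\frac{d\varphi}{2\pi}\prod_{\mu=1}^N
\frac{\sinh^2\frac b{2N}+\sin^2\frac{\theta_\mu+\varphi}2}
     {\sinh^2\frac a{2N}+\sin^2\frac{\theta_\mu+\varphi}2}\;.
\]
Every factor lies between $1$ and $C$, and exceeds $1+c$ when
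$|\theta_\mu+\varphi|\le1/N$. Hence, if some arc of length $1/N$ contains
$\nu$ eigenvalues,
\begin{equation}\label{basic}
c\nu-C\ln N\le\ln\hat\Omega_U\le CN\;.
\end{equation}
Throughout, $N$ is large, and $c,C$ are positive constants that may depend
on all fixed data but not on $N$ or $\epsilon$. The zero mode
approximation predicts a finite limit,
\begin{equation}\label{zm}
E\,\hat\Omega_{U_\xi}\to1+\frac{(b-a)^2}{4ab}\,(1-e^{-2b})\;.
\end{equation}
I also consider the fermionic sector studied in \cite{nz},
\[
\Delta_U=\int_0^{2\pi}\frac{d\varphi}{2\pi}\,
|\Det(1-e^{i\varphi}U)|^2\le4^N\;,
\]
whose random matrix average is $N+1$.

The phase space is $\T^{2d}=\R^{2d}/\Z^{2d}$, with points $x=(q,p)$. For an
integer $n$ put $\hbar=1/(2\pi n)$, $N=n^d$ and $\Gamma_n=(n^{-1}\Z/\Z)^d$.
For $m=(m',m'')\in\Z^{2d}$ define operators on $\ell^2(\Gamma_n)$ by
\[
(T(m)\psi)(q)=e^{2\pi im'\cdot(q+m''/2n)}\,\psi(q+m''/n)\;,\qquad
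\Op(f)=\sum_m\hat f(m)\,T(m)\;,
\]
where $f=\sum\hat f(m)e^{2\pi im\cdot x}$. The $T(m)$ multiply up to phases,
and with $m$ running over the residues mod $n$ they form an orthogonal
basis of the matrices. With $Jm=(-m'',m')$, and for any unit vector $\psi$,
\begin{equation}\label{weyl}
T(m)^{-1}\Op(f)T(m)=\Op\big(f(\cdot+Jm/n)\big)\;,\qquad
\sum_{m\bmod n}T(m)|\psi\rangle\langle\psi|T(m)^{-1}=N\;.
\end{equation}

By a {\it Weyl quantization} of a smooth symplectic map $\chi$ I mean a
sequence of unitaries $U$, defined for infinitely many $n$, such that for
every smooth $f$
\begin{equation}\label{egorov}
\|U^{-1}\Op(f)U-\Op(f\circ\chi)\|=O(n^{-2})\;.
\end{equation}
Quantized cat maps satisfy this without error. The propagator
$e^{i\Op(H)/\hbar}$ satisfies it for the time-one map $\phi_H$ of the
Hamiltonian flow; see \cite[Appendix A]{kelmer}, whose proof also covers
time-dependent $H$. (This fixes the sign convention for $\phi_H$.) The
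property passes to products. Taking $X_j=\Op(H_j)$ with smooth real $H_j$,
we see that for fixed $\xi$ the operator $U_\xi$ quantizes
$\chi_\xi=\phi_{\xi\cdot H}\circ\chi$.

Say that the family {\it spans the $k$-jets at $x_0$} if every polynomial of
degree at most $k$ is, up to a constant, the order $k$ Taylor polynomial at
$x_0$ of some $\xi\cdot H$.

\begin{theorem}\label{t1}
For every smooth symplectic diffeomorphism $\chi$ of $\T^{2d}$ there is a
smooth Hamiltonian $H_*$ with the following property. Let $U$ be a Weyl
quantization of $\chi$, let $\epsilon=\hbar^\alpha$ with $\alpha\ge0$, and
assume that either
\begin{itemize}
\item[\rm(a)] $H_*$ lies in the span of the $H_j$, in which case put
$\sigma=0$; or
\item[\rm(b)] the $H_j$ span the $k$-jets at a fixed point of $\chi$, with
$k>4d$, in which case put $\sigma=4/k$.
\end{itemize}
Then, for all large $n$ for which $U$ is defined,
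\begin{align*}
\ln E\,\hat\Omega_{U_\xi}&\ge c\,n^{1-d\sigma}
&&\text{if }\ \alpha<1-d\sigma\;,\\
\ln E\,\Delta_{U_\xi}&\ge c\,N^{1-2\sigma}
&&\text{if }\ \alpha<d(1-2\sigma)\;.
\end{align*}
\end{theorem}

Several consequences are worth listing.

\begin{enumerate}
\item A symplectic Anosov map of a torus is mixing and has a fixed point
\cite{kh}. Given $0<\alpha<1$, take $k>4d/(1-\alpha)$. For
$r\ge\binom{2d+k}{k}$, an open dense set of families is elliptic and
satisfies (b). For all of these, (i)--(iii) hold and (\ref{zm}) is false.
\item A basis of the real trigonometric polynomials of degree at most $k$
spans the $k$-jets everywhere. This one family violates (\ref{zm}) for all
Weyl-quantized Anosov maps of $\T^{2d}$ at once. By (a), one can also add a
single Hamiltonian to any family and violate (\ref{zm}) for all
$0<\alpha<1$ at once.
\item The difference $b-a$ may be arbitrarily small. So the divergence
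occurs arbitrarily close to the locus $b=a$, where $\hat\Omega$ is
differentiated to obtain $R_2$.
\item In case (a) the bounds are of the largest possible order $N$, for
$\Delta$ in every dimension and for $\hat\Omega$ when $d=1$. In these cases
the range $\alpha<d$ is also the limit of the mechanism. Indeed, for
$\alpha>d$ and fixed $\delta>0$, the region $|\xi|\ge\delta$ contributes at
most $\exp(CN-c\hbar^{-\alpha})\to0$ to either average.
\end{enumerate}

\section{Proof of the Bound}

The proof has a classical part and a quantum part.

\begin{lemma}\label{l1}
For a suitable $H_*$, there are in case {\rm(a)} a parameter $\xi_*$ and a
point $x_0$ such that $\chi_{\xi_*}$ is the identity near $x_0$. In case
{\rm(b)}, with fixed point $x_0$, there are $\xi_*$ and an integer $s\ge1$
such that $\chi_{\xi_*}^s(x)=x+O(|x-x_0|^k)$.
\end{lemma}

\noindent{\it Proof.} (a) If $\chi$ is the identity, take $H_*=0$. Otherwise
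choose $x_0$ with $y=\chi(x_0)\ne x_0$. Cutting off a linear function near
a segment from $y$ to $x_0$ gives $H_0$ with $\phi_{H_0}(y)=x_0$. The
symplectic germ $\kappa=\chi^{-1}\circ\phi_{H_0}^{-1}$ fixes $x_0$. It can
be joined to the identity through germs fixing $x_0$: rescale it to its
linear part, and then use the connectedness of the symplectic group. Cut
off the Hamiltonians generating this path. The result is a symplectic
diffeomorphism $\Theta$ equal to $\kappa$ near $x_0$ and to the identity
near $y$. For $H_*=H_0\circ\Theta^{-1}$ we have
$\phi_{H_*}=\Theta\phi_{H_0}\Theta^{-1}$, which equals $\chi^{-1}$ near $y$.
Choose $\xi_*\cdot H=H_*$.

(b) Use local coordinates with $x_0=0$. Write the polar decomposition
$D\chi(0)=L_0P$, with $L_0\in{\rm U}(d)$ and $P$ positive symplectic. Then
$L_0D\chi(0)^{-1}=L_0P^{-1}L_0^{-1}$ is positive. Elements of finite order
are dense in ${\rm U}(d)$. So there is an $L$ near $L_0$ with $L^s=1$ and
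$LD\chi(0)^{-1}=e^\ell$, where $\ell$ is a Hamiltonian matrix whose
eigenvalues have imaginary parts of modulus less than $2\pi/k$.

I construct a polynomial $G=G_2+\dots+G_k$, with $G_j$ homogeneous of
degree $j$, such that $\phi_G=L\chi^{-1}+O(|x|^k)$. Let $G_2$ generate
$e^{t\ell}$. Suppose that $3\le j\le k$ and that the sum $G$ chosen so far
satisfies $\phi_G^{-1}L\chi^{-1}(x)=x+O(|x|^{j-1})$. Since this map is
symplectic, its term of degree $j-1$ is the Hamiltonian vector field of a
homogeneous polynomial of degree $j$. On the other hand,
$\phi_G^{-1}\phi_{G+G_j}$ differs from the identity, up to $O(|x|^j)$, by
the Hamiltonian vector field of
\[
\int_0^1G_j\circ e^{t\ell}\,dt\;.
\]
As a linear function of $G_j$ this integral has eigenvalues
$\int_0^1e^{t\mu}dt$, where $\mu$ is a sum of $j$ eigenvalues of $\ell$. None
of them vanishes, because $|{\rm Im}\,\mu|<2\pi$. Thus $G_j$ can be chosen
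to remove the term of degree $j-1$.

Finally choose $\xi_*\cdot H={\rm const}+G+O(|x|^{k+1})$. Then
$\chi_{\xi_*}(x)=Lx+O(|x|^k)$, and $L^s=1$. \hfill$\Box$

\begin{lemma}\label{l2}
Let $W$ be a Weyl quantization of $\kappa$. If $\kappa$ is the identity near
$x_0$, let $\rho$ be a small constant. If instead
$\kappa(x)=x+O(|x-x_0|^k)$ with $k>4$, let $\rho=n^{-2/k}$. Then $W$ has at
least $c\rho^{2d}N$ eigenvalues in an arc of length $C/n$.
\end{lemma}

\noindent{\it Proof.} Fix a nonzero $w\in C_c^\infty(\R^d)$. Let
$\psi(q)=c_nw(\sqrt n\,q)$ be the corresponding normalized wave packet at
the origin, and put $\psi_m=T(m)\psi$. I need two estimates, valid for
every $K$ and every smooth $u$:
\begin{align}
\|\Op(u)\psi\|&\le C_K\Big(\sum_{|\gamma|<K}n^{-|\gamma|/2}
|\partial^\gamma u(0)|+n^{-K/2}\sum_m|m|^K|\hat u(m)|\Big)\;,\label{e1}\\
|\langle\psi,T(m)\psi\rangle|&\le C_K(1+|m|/\sqrt n)^{-K}
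\qquad(|m|_\infty\le n/2)\;.\label{e2}
\end{align}
For (\ref{e1}), note that $\psi_m=\Psi(m/\sqrt n)$ when $|m|\le\sqrt n$, where
\[
\Psi(y)(q)=c_n\,e^{2\pi iy'\cdot(\sqrt nq+y''/2)}\,w(\sqrt n\,q+y'')\;.
\]
The derivatives of $\Psi$ on the unit ball are bounded in $\ell^2$ uniformly
in $n$. So $\psi_m$ differs from the Taylor polynomial of $\Psi$ of degree
$K-1$, evaluated at $m/\sqrt n$, by at most $C_K|m/\sqrt n|^K$. For
$|m|>\sqrt n$ this bound is trivial. Multiplying by $\hat u(m)$ and summing
gives (\ref{e1}). The scalar product in (\ref{e2}) vanishes for
$|m''|>C\sqrt n$. Otherwise each summation by parts in $q_i$ gains a factor
$Cn^{-1/2}/|1-e^{2\pi im'_i/n}|\le C\sqrt n/|m'_i|$, which proves (\ref{e2}).

Choose $m_0$ with $|Jm_0/n-x_0|\le C/n$, and let ${\cal B}$ be the box
$|m-m_0|_\infty\le\rho n$ in $\Z^{2d}$. Let $f=e^{\pm2\pi ix_j}$ and
$u=f\circ\kappa-f$. For $m\in{\cal B}$ apply (\ref{e1}) to $u(\cdot+Jm/n)$.
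In the first case take $K=4$; all the derivatives at the origin vanish. In
the second case take $K=k$; the derivatives are $O(\rho^{k-|\gamma|})$, and
$n^{-1/2}\le\rho$. By (\ref{weyl}), in both cases
$\|\Op(u)\psi_m\|\le Cn^{-2}$. Together with (\ref{egorov}) this gives
\[
\|[W,\Op(f)]\psi_m\|\le Cn^{-2}\qquad(m\in{\cal B})\;.
\]
Up to a phase, $T(l)$ is a product of $|l|_1$ such operators $\Op(f)$.
Telescoping along a monotone lattice path in ${\cal B}$ yields
\begin{equation}\label{e3}
\|[W,T(l)]\psi_{m_0}\|\le C|l|\,n^{-2}\qquad(|l|_\infty\le\rho n)\;.
\end{equation}

Now expand the projector $\Pi$ onto $\psi_{m_0}$ in the basis $T(l)$, with
representatives $|l|_\infty\le n/2$. The coefficients have modulus
$N^{-1}|\langle\psi,T(l)\psi\rangle|$. By (\ref{e2}) and (\ref{e3}), the terms
with $|l|_\infty\le\rho n$ contribute $O(n^{-3/2})$ to
$[W,\Pi]\psi_{m_0}$. The others contribute $O(n^{-\infty})$, because
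$\rho\sqrt n$ grows like a power of $n$. Since
$[W,\Pi]\psi_{m_0}=(W-\lambda)\psi_{m_0}$ with
$\lambda=\langle\psi_{m_0},W\psi_{m_0}\rangle$, a second use of (\ref{e3})
gives
\[
\|(W-\lambda)\psi_m\|\le C_1/n\qquad(m\in{\cal B})\;.
\]
The spectral projector $\Pi'$ of $W$ for the disk $|z-\lambda|\le2C_1/n$
therefore satisfies $\|\Pi'\psi_m\|^2\ge3/4$ on ${\cal B}$. The points of
${\cal B}$ are distinct mod $n$, so (\ref{weyl}) implies
$N\,\Tr\,\Pi'\ge\frac34|{\cal B}|\ge c\rho^{2d}N^2$. \hfill$\Box$

\medskip
I shall repeatedly use the following form of the min-max principle. If a
unitary $W$ satisfies $\|(W-\lambda)\psi\|\le\eta\|\psi\|$ on a subspace of
dimension $\nu$, then at least $\nu$ of its eigenvalues lie within $\eta$ of
$\lambda$.

To prove Theorem \ref{t1}, apply Lemma \ref{l2} to $W=U_{\xi_*}^s$, with
$s=1$ in case (a). Since $\rho^{2d}\ge cN^{-\sigma}$, taking $s$-th roots shows
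that $U_{\xi_*}$ has $cN^{1-\sigma}$ eigenvalues in an arc of length $C/n$.
As $\|U_\xi-U_{\xi_*}\|\le Cn|\xi-\xi_*|$, the same is true of $U_\xi$, with
a larger $C$, on the event $|\xi-\xi_*|\le n^{-2}$. This event has
probability at least $cn^{-2r}e^{-C/\epsilon}$.

Cut the arc into $CN/n$ pieces of length at most $1/N$. One of them
contains $cn^{1-d\sigma}$ eigenvalues, and (\ref{basic}) gives
\[
\ln E\,\hat\Omega_{U_\xi}\ge cn^{1-d\sigma}-Cn^\alpha-C\ln n\;.
\]
This is the first assertion.

For the second I use the inequality of Erd\H{o}s and Tur\'an \cite{et}. If
$|a_0|=|a_N|=1$, the number of zeros of $\sum_0^Na_jz^j$ with argument in an
arc $I$ differs from $N|I|/2\pi$ by at most $16(N\ln\sum|a_j|)^{1/2}$. For
the characteristic polynomial, $(\sum|a_j|)^2\le(N+1)\Delta$. On our event
the discrepancy is at least $cN^{1-\sigma}$, because $d\sigma<1$ makes $N/n$
negligible. Thus $\ln\Delta_{U_\xi}\ge cN^{1-2\sigma}-C\ln n$ there, and
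multiplying by the probability finishes the proof. \hfill$\Box$

\section{Application to Pair Correlations}

Large clusters of levels also affect $R_2$, if they can be made to occur
with probability of order one. Fix a continuous, compactly supported test
function $F\ge0$ with $F(0)>0$. The two-level function of \cite{z1}, tested
against $F$, is
\[
R_2[F]=\frac1N\sum_{\mu,\mu'}
F\Big(\frac{N(\theta_\mu-\theta_{\mu'})}{2\pi}\Big)-\int F\;,
\]
with differences taken in $(-\pi,\pi]$. Random matrix theory predicts a
finite limit for its average. The idea is to choose noise that acts by
conjugation. This is familiar for a cat map composed with translations,
but translations of the torus are not Hamiltonian. For Hamiltonian noise
it is easily arranged to first order.

\begin{theorem}\label{t2}
Let $A\in{\rm SL}(2,\Z)$ be hyperbolic with $A\equiv1\bmod2$, and let $U$ be
its quantized cat map. There is a sequence $n\to\infty$ along which
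\begin{itemize}
\item[\rm(a)] for a suitable elliptic family and $\epsilon=\hbar^\alpha$ with
any $\alpha>1$, one has $E\,R_2[F]\ge c\,n^{\min(\alpha-1,1)}/\ln n$;
\item[\rm(b)] for every finite family and all $0<\epsilon\le1$, one has
$\ln E\,\hat\Omega_{U_\xi}\ge c\,n/\ln n$.
\end{itemize}
\end{theorem}

\noindent{\it Proof.} I use the known sequence of short quantum periods
\cite{bdb}. By Cayley--Hamilton, $A^s-A^{-s}=u_s(A-A^{-1})$ with integers
$u_s$ that grow exponentially in modulus. For $n=|u_s|$ we get
$A^{2s}\equiv1\bmod2n$. Then $U^{2s}$ commutes with all $T(m)$ and is
scalar, so $U$ has at most $2s\le C\ln n$ distinct eigenvalues. Part (b)
follows as in Section 3 from the event $|\xi|\le n^{-2}$, whose probability
is at least $cn^{-2r}$.

For (a), take $H_j=G_j-G_j\circ A^{-1}$. The differentials of such functions
span at a point that is not fixed, as one sees by localizing $G_j$. They
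span at a fixed point because $1-A^{-1}$ is invertible. By compactness,
finitely many of them form an elliptic family. Put
$Y=\Op(\xi\cdot G)/\hbar$ and $Y'=UYU^{-1}$. Then $U_\xi=e^{i(Y-Y')}U$, and
\[
\|U_\xi-e^{iY}Ue^{-iY}\|=\|e^{i(Y-Y')}-e^{iY}e^{-iY'}\|
\le\tfrac12\|[Y,Y']\|\le Cn|\xi|^2\;.
\]
With probability at least $c$ we have $|\xi|^2\le\epsilon$. The spectrum is
then covered by $C(1+\epsilon n^2)\ln n$ arcs of length $\tau/n$, where
$F\ge F(0)/2$ on $[-\tau,\tau]$. By Cauchy--Schwarz, at least
$cn^2/((1+\epsilon n^2)\ln n)$ pairs of levels share an arc. \hfill$\Box$

\medskip
To reach $\alpha<1$ one has to cancel the higher orders too. I do so on a
large subspace, by making each kick undo the previous one, as in a spin
echo. The subspace consists of states carried by coisotropic tori, of the
kind found by Kelmer \cite{kelmer}.

To state the result, recall that the stability of the zero mode
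approximation is judged in \cite{z1} by the Hessian at the saddle point. On
the boson-boson block its real part is
\[
Q(Z)=\|Z\|_2^2-{\rm Re}\,E\,\Tr(Z^\dagger U_\xi ZU_\xi^\dagger)
=\tfrac12E\,\|U_\xi ZU_\xi^\dagger-Z\|_2^2\;,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{theorem}\label{t3}
Let $0<\delta<1/2$. Let either $d=2$, with $n$ in a suitable infinite
sequence, or $d\ge4/\delta$ be even, with $n$ any large even integer. There
are a quantized hyperbolic linear symplectic map $A$ of $\T^{2d}$, a
constant $\delta_0>0$, and $r=12d+1$ smooth Hamiltonians which embed
$\T^{2d}$ in $\R^r$, and so are elliptic, with these properties.
\begin{itemize}
\item[\rm(a)] For every $|\xi|\le\delta_0$, the operator $U_\xi$ has at least
$\frac12N^{1-\delta}$ eigenvalues in an arc of length $O(n^{-\infty})$.
Consequently, for all $0<\epsilon\le1$,
\[
E\,R_2[F]\ge cN^{1-2\delta}\;,\qquad
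\ln E\,\hat\Omega_{U_\xi}\ge cN^{1-\delta}\;.
\]
\item[\rm(b)] If $\hbar^2\le\epsilon\le1$, then
$Q(Z)\ge c(\ln n)^{-3}\|Z\|_2^2$ for all traceless $Z$.
\item[\rm(c)] Arbitrarily $C^\infty$-close to $A$ there are Weyl-quantized
Anosov maps $\chi$ such that every $C^1$ diffeomorphism $S$ with
$S\chi S^{-1}=\chi^{\pm1}$ is a power of $\chi$. For these maps {\rm(a)} still
holds, and {\rm(b)} holds with $n^{-2}$ in place of $(\ln n)^{-3}$.
\end{itemize}
\end{theorem}

The rest of this section proves (a), including its version in (c). The
remaining assertions are proved in Section 5.

\medskip\noindent{\it The map.} For a hyperbolic $B\in{\rm GL}(d,\Z)$ put
\[
A(q,p)=(Bq,B^{-\rm T}p)\;,\qquad(U_A\psi)(q)=\psi(B^{-1}q)\;.
\]
Then $U_A^{-1}\Op(f)U_A=\Op(f\circ A)$. I need a compact set $\Lambda$ inside
an open set $O\subset\T^d$ such that
\begin{equation}\label{data}
B^2\Lambda=\Lambda\;,\qquad\bar O\cap B^{-1}\bar O=\emptyset\;,\qquad
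B^2\text{ has at least }N^{1-\delta}\text{ cycles in }\Lambda\cap\Gamma_n\;.
\end{equation}
Choose a multiple $M$ of $10$ with $M/10>(M+1)^{1-\delta}$, and let
$B_0(x_0,x_1)=(x_1,x_0+Mx_1)$.

For $d=2$ take $B=B_0$ and $n={\rm tr}\,B^s$ with $s$ odd, so that
$n\le(M+1)^s$. Cayley--Hamilton gives $B^{2s}-1=nB^s$. Hence every fixed
point of $B^{2s}$ lies in $\Gamma_n$. Put $I_0=[0.1,0.4]$, $I_1=[0.6,0.9]$, and
\[
\Lambda=\bigcap_{j\in\Z}B^{2j}(I_0\times I_1)\;,\qquad
O=(0.05,0.45)\times(0.55,0.95)\;.
\]
Points of $B^{-1}\bar O$ have their second coordinate in $[0.05,0.45]$, so
they are not in $\bar O$. To count cycles, choose integers $m_t$ for
$t\in\Z/2s\Z$, with $m_t/M$ in $[0.2,0.3]$ for even $t$ and in $[0.7,0.8]$
for odd $t$. The map
\[
(x_t)\mapsto\big((m_t+x_{t+1}-x_{t-1})/M\big)
\]
is a contraction of $\prod_tI_{t\bmod2}$ into itself. Its fixed point gives
a point $(x_0,x_1)\in\Lambda$ fixed by $B^{2s}$, from which the $m_t$ can be
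recovered. So there are at least $(M/10)^{2s}/s$ cycles, which exceeds
$N^{1-\delta}$ for large $s$.

For large $d$ take $B=B_0\oplus\dots\oplus B_0$. The point $(\frac12,0)$ has
period two under $B_0$. Let $\Lambda=\{(\frac12,0)\}\times\T^{d-2}$, and let
$O$ be a small neighborhood. For even $n$, the set $\Lambda\cap\Gamma_n$ has
$n^{d-2}$ points. All powers of $B_0$ are integer combinations of $1$ and
$B_0$, so its order mod $n$ is at most $n^2$. This leaves at least
$n^{d-4}\ge N^{1-\delta}$ cycles.

To treat (c) at the same time, put $\Sigma=\bar O\cup B^{-1}\bar O$. Let $V$
be any smooth time-dependent Hamiltonian that vanishes for $q\in\Sigma$, and
let $\Phi$ be its time-one propagator. Set $\chi=\phi_V\circ A$ and
$U=\Phi U_A$.

\medskip\noindent{\it The noise.} Call $H$ an {\it echo Hamiltonian} if it is
smooth and real, is a trigonometric polynomial in $p$, and satisfies
\[
H\circ A^{-1}=-H\qquad\text{for }q\in O\;.
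\]
Choose an open $O'\supset\bar O$ whose closure is disjoint from that of
$B^{-1}O'$. The displayed condition holds for $G-G\circ A$ whenever $G$ is
supported over $O'$. It also holds for any function vanishing over $\Sigma$.

Let $\zeta_1+\zeta_2+\zeta_3=1$ be a smooth partition of unity on $\T^d$
subordinate to $O'$, $B^{-1}O'$ and $\T^d\setminus\Sigma$. Let $\eta\ge0$ be
smooth, supported in $O'$, and equal to $1$ near
${\rm supp}\,\zeta_1\cup B\,{\rm supp}\,\zeta_2$. The family consists of
$h=\eta-\eta\circ B$ and, for each of the $4d$ functions
$f=\cos2\pi x_i,\ \sin2\pi x_i$,
\[
H_{1,f}=\zeta_1f-(\zeta_1f)\circ A\;,\quad
H_{2,f}=\zeta_2f-(\zeta_2f)\circ A^{-1}\;,\quad H_{3,f}=\zeta_3f\;.
\]
All are echo Hamiltonians. The positive and negative parts of $h$ are
$h_+=\eta$ and $h_-=\eta\circ B$, and therefore
\begin{equation}\label{recover}
f=h_+H_{1,f}+h_-H_{2,f}+H_{3,f}\;.
\end{equation}
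So each $f$ is a Lipschitz function of the vector $H=(H_1,\dots,H_r)$. It
follows that ${\rm dist}(x,y)\le C|H(x)-H(y)|$, and $H$ is an embedding.

\medskip\noindent{\it The echo.} I claim that, uniformly for $|\xi|\le\delta_0$
and unit vectors $\psi$ supported in $\Lambda$,
\begin{equation}\label{echo}
U_\xi^2\psi=U_A^2\psi+O(n^{-\infty})\;.
\end{equation}
Let $\Lambda_\tau$ be the closed $\tau$-neighborhood of $\Lambda$, with $\tau$
so small that $\Lambda_{2\tau}\subset O$. For
$f=\sum_lf_l(q)e^{2\pi il\cdot p}$ we have
\begin{equation}\label{kernel}
(\Op(f)v)(q)=\sum_lf_l(q+l/2n)\,v(q+l/n)\;.
\end{equation}
If $f$ vanishes over $O$ and $v$ is supported in $\Lambda_\tau$, only the
terms with $|l|>2\tau n$ remain. Then $\|\Op(f)v\|=O(n^{-\infty})\|v\|$, and
$\Op(f)v=0$ for large $n$ if $f$ is a trigonometric polynomial in $p$.

Write $X=\Op(\xi\cdot H)$ and $g=e^{iX/\hbar}$. Let a prime denote the
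conjugation $U_A(\cdot)U_A^{-1}$, which composes symbols with $A^{-1}$. Then
\[
U_\xi^2\psi=g\,\Phi\,g'\,\Phi'\psi_1\;,
\]
where $\psi_1=U_A^2\psi$ is again supported in $\Lambda$. Both $V$ and
$V\circ A^{-1}$ vanish over $O$. By Duhamel's formula, $\Phi$ and $\Phi'$ act
as the identity up to $O(n^{-\infty})$ on vectors supported in $\Lambda_\tau$.

By (\ref{kernel}), $X$ enlarges supports by at most $D/n$ for a fixed $D$.
So $X^j\psi_1$ is supported in $\Lambda_\tau$ for
$j\le K:=\lfloor\tau n/D\rfloor$. The symbol of $X+X'$ vanishes over $O$, and
induction gives $X'^j\psi_1=(-X)^j\psi_1$ for these $j$. Thus the
exponential series of $g'\psi_1$ and of $g^{-1}\psi_1$ have the same partial
sum $v$ of order $K$, and $v$ is supported in $\Lambda_\tau$. Each remainder
is at most $(Cn|\xi|)^{K+1}/(K+1)!$, which is below $2^{-K}$ if $\delta_0$ is
small. Up to errors $O(n^{-\infty})$ we therefore have
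\[
g\Phi g'\Phi'\psi_1\approx g\Phi g'\psi_1\approx g\Phi v\approx gv
\approx\psi_1\;,
\]
and (\ref{echo}) is proved.

The indicator functions of the cycles in (\ref{data}) are orthogonal and
fixed by $U_A^2$. By (\ref{echo}) and min-max, $U_\xi^2$ has $N^{1-\delta}$
eigenvalues within $O(n^{-\infty})$ of $1$. At least half of the
corresponding eigenvalues of $U_\xi$ are close to the same one of $\pm1$.
The event $|\xi|\le\delta_0$ has probability at least $c$ for all
$\epsilon\le1$. Counting pairs in the cluster and using (\ref{basic}) gives
(a). \hfill$\Box$

\section{Zero Modes and Symmetries}

One might suspect that these examples fail because of additional zero
modes, or because of symmetries, which are excluded in \cite{z2}. Parts (b)
and (c) of Theorem \ref{t3} answer these two objections.

\medskip\noindent{\it The mass gap.} Put
${\cal D}_\epsilon(Z)=E\|gZg^{-1}-Z\|_2^2$. Write
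$\xi=\sqrt\epsilon\,t\omega$, with $\omega$ uniform on the sphere and $t$ an
independent radial variable. Let $b_\omega={\rm ad}(\sum_j\omega_jX_j)$, a
self-adjoint operator on matrices that is bounded uniformly in $n$. The law
of $t$ has a density and a finite second moment, so $E(1-\cos ty)$ is
comparable to $\min(1,y^2)$. By the spectral theorem, ${\cal D}_\epsilon(Z)$
is comparable to
\[
E_\omega\big\langle Z,\min(1,\epsilon b_\omega^2/\hbar^2)\,Z\big\rangle\;.
\]
For $\epsilon\ge\hbar^2$ this implies
\[
c\sum_j\|[X_j,Z]\|_2^2\le{\cal D}_\epsilon(Z)\le C{\cal D}_{4\epsilon}(Z)\;.
\]
Since $g$ and $g^{-1}$ have the same law,
$2Q(Z)=E\|UZU^\dagger-g^{\pm1}Zg^{\mp1}\|_2^2$ for either sign. The triangle
inequality gives first ${\cal D}_{4\epsilon}\le8Q$, and then
$\|UZU^\dagger-Z\|_2^2\le4Q+2{\cal D}_\epsilon\le CQ$.

By (\ref{kernel}), the identity (\ref{recover}) holds exactly for the
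quantized operators once $n$ is large, with $h_\pm$ acting by
multiplication. Comparing matrix entries shows that
$\|[h_\pm,Z]\|_2\le\|[h,Z]\|_2$. The Leibniz rule now yields
\[
{\cal N}(Z)^2:=\sum_{j=1}^{2d}\|[\Op(e^{2\pi ix_j}),Z]\|_2^2
\le C\sum_{j=1}^r\|[X_j,Z]\|_2^2\le CQ(Z)\;.
\]
For $Z=N^{-1/2}\sum_{m\bmod n}z_mT(m)$, the quantity ${\cal N}(Z)^2$ is
comparable to $\sum_m|z_m|^2\,{\rm dist}(m/n,\Z^{2d})^2$. A traceless $Z$ has
$z_0=0$. Hence $Q(Z)\ge cn^{-2}\|Z\|_2^2$, whatever $V$ is.

For $V=0$, conjugation by $U$ permutes the indices $m$ by a hyperbolic
matrix. An orbit that stays in a small fixed neighborhood of $0$ for
$|t|\le t_0$ starts within $Ce^{-ct_0}$ of $0$. So for $t_0=C\ln n$, every
nonzero $m/n$ leaves this neighborhood at some time $|t|\le t_0$. Therefore
\[
\|Z\|_2^2\le C\sum_{|t|\le t_0}{\cal N}(U^tZU^{-t})^2
\le Ct_0\big({\cal N}(Z)^2+t_0^2\|UZU^\dagger-Z\|_2^2\big)\le Ct_0^3\,Q(Z)\;,
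\]
which is (b). \hfill$\Box$

\medskip\noindent{\it Removal of symmetries.} The admissible $V$ form a
Fr\'echet space. Since $B$ fixes $0$, we have $0\notin\Sigma$. Fix a ball
about $0\in\T^{2d}$ whose double avoids $\Sigma\times\T^d$. For small $V$,
structural stability \cite{kh} says that $\chi$ is Anosov and
$\chi=\Theta^{-1}A\Theta$. Here the homeomorphism $\Theta$ depends
continuously on $V$, and $\Theta^{-1}$ maps the ball into its double. If
$S\chi S^{-1}=\chi^{\pm1}$, then $S_0=\Theta S\Theta^{-1}$ conjugates $A$ to
$A^{\pm1}$. A homeomorphism conjugating ergodic toral automorphisms is
affine \cite{ap}, and $S_0(0)$ is a fixed point of $A$. So there are only
countably many candidates $S_0$.

I claim that a candidate which preserves every periodic orbit of $A$
meeting the ball is a power of $A$. It fixes $0$, so it is linear. Split a
nonzero $v\in\Z^{2d}$ into stable and unstable parts, $v=v_{\rm s}+v_{\rm u}$.
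Neither subspace contains a nonzero integer vector, so
$v_{\rm u}\equiv-v_{\rm s}$ is a nonzero homoclinic point of the torus. By
shadowing, its orbit closure is a Hausdorff limit of periodic orbits that
meet the ball, and so is preserved by $S_0$. Hence, for some $j$,
\[
A^jv_{\rm u}\equiv S_0v_{\rm u}\equiv(\pm S_0v)_{\rm u}\pmod{\Z^{2d}}\;,
\]
with the sign of the exponent in $\chi^{\pm1}$. The absence of integer
vectors in the two subspaces now gives $\pm S_0v=A^jv$. On the open cone
$\frac12|v_{\rm u}|<|v_{\rm s}|<2|v_{\rm u}|$ this equation forces $|j|\le C$.
Finitely many proper subspaces cannot contain all integer points of an
open cone, so $\pm S_0=A^j$ for one $j$. Then $S_0$ commutes with $A$, the
sign is $+$, and the claim follows.

Thus each of the other candidates moves some periodic orbit $\gamma$ that
meets the ball. Let $s$ be its period. If $S$ is a $C^1$ diffeomorphism,
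then ${\rm tr}\,D\chi^s$ has the same value on $\Theta^{-1}\gamma$ and on
$\Theta^{-1}S_0\gamma$, because a symplectic matrix and its inverse have
equal traces. Inequality of these two traces is an open condition on $V$.

It is also dense. Take a point $y\in\Theta^{-1}\gamma$ outside
$\Sigma\times\T^d$, and put $P=D\chi^s(y)$. Compose $\chi$ with the time-$t$
flow of a Hamiltonian that is a quadratic form centered at $y$, cut off
away from $\Sigma\times\T^d$ and from the other points of the two orbits. For
small $t$ this is a small admissible change of $V$. It preserves both
orbits and the second trace, and replaces $P$ by $e^{t\ell}P$ with any
prescribed Hamiltonian matrix $\ell$. For $\ell=(P-P^{-1})^{\rm T}$ we get
${\rm tr}(\ell P)=\frac12\|P-P^{-1}\|_2^2\ne0$. By Baire's theorem, a residual
set of small $V$ excludes all these candidates at once. This completes the
proof of Theorem \ref{t3}. \hfill$\Box$

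\medskip
These results limit what a rigorous version of the zero mode approximation
could assert. By Theorem \ref{t1}, strong chaos and generic noise do not
suffice for $\hat\Omega$ as long as the Gaussian tails are kept. By Theorem
\ref{t3}, cutting off the tails or passing to $R_2$ does not suffice either,
even for a uniformly hyperbolic map whose mass gap exceeds the level
spacing by a factor $cN/(\ln N)^3$. The clusters in that theorem hold only
a vanishing fraction of the levels, and the noise is tuned to the map. The
natural statement left untouched is the universality of $R_2$ for Anosov
maps under a generic family of perturbations.

\end{document}
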